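# A Sharp Threshold for Distribution-Free Improvement of Linear Covariance Estimators under Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the matrix of sums of squares and products of $n$ i.i.d. $p$-variate observations with known mean zero. Their distribution is unknown, apart from having finite fourth moments and a nonsingular covariance matrix $\Sigma$. For the quadratic loss $\mathrm{tr}(\hat\Sigma\Sigma^{-1}-I)^2$, we prove that $S/(n+b)$ is admissible for every $n$ when $b\ge 2p-2$. When $b<2p-2$ and $n\ge n_0(p,b)$, we construct an estimator whose risk is smaller at every such distribution. Hence the best multiple under normality, $S/(n+p+1)$, is admissible for all $n$ if $p\le3$, and has a distribution-free improvement for all large $n$ if $p\ge4$. For $b\ne2p-2$, the same dichotomy holds for $(S+C)/(n+b)$ with any fixed nonnegative definite $C$.

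**AMS Subject Classification:** 62C15, 62H12, 62G05.

**Keywords and Phrases:** Admissibility, covariance matrix, Dirichlet prior, quadratic loss, robust improvement.

## 1. Introduction

For a normal sample of size $n\ge p\ge2$, the best multiple of the sample covariance matrix is inadmissible. This goes back to James and Stein [8] for Stein's loss and to Selliah [18] for quadratic loss. Haff [7] obtained improvements of the empirical Bayes form $a(S+tI/\mathrm{tr}\,S^{-1})$ for both losses. Whether such improvements survive without normality was studied in [11], more recently in [6], and by Khodadadi and Tarami [10], whose paper is our starting point.

In those papers the whole error matrix is elliptically contoured, so it differs from a normal matrix only in the law of one radial variable. Let $\gamma(1)$ and $\gamma(2)$ be the second and fourth moments of this variable divided by their normal values. For an estimator that is homogeneous of degree two in the residuals, independence of radius and direction gives the following relation between quadratic risks:

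$$R_{\rm elliptical}\Big(\frac{\gamma(1)}{\gamma(2)}\hat\Sigma\Big)-p=\frac{\gamma(1)^2}{\gamma(2)}\big\{R_{\rm normal}(\hat\Sigma)-p\big\}.$$

Thus Haff's improvement with constant $t$ carries over to that model. (This is the conclusion sought in Theorem 2.4 of [10], where the printed range of $t$ is empty.)

The argument says nothing about independent nonnormal observations. For these, oracle and asymptotically optimal linear shrinkage rules are known under Frobenius loss; see [12], [13] and [17]. Nonparametric admissibility has been studied for other losses and parameters in [3] and [16]. We ask which of the usual estimators can be improved under the invariant quadratic loss when the distribution is completely unknown. We know of no earlier answer for $p\ge2$.

Let $y_1,\dots,y_n$ be independent with law $P\in\mathcal P$, where $\mathcal P$ is the class of laws on $\mathbb R^p$ with finite fourth moments and positive definite $\Sigma=E[y_1y_1^\top]$. This is the covariance matrix when the mean is zero. Put

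$$S=\sum_{i=1}^ny_iy_i^\top,\qquad \bar S=S/n,\qquad \kappa=\kappa(P)=E(y_1^\top\Sigma^{-1}y_1)^2\ge p^2 .$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\mathrm{adj}$ for the adjugate. Inequalities between symmetric matrices refer to the Löwner order. An estimator is any measurable function of the sample with symmetric matrix values. The loss and risk are

$$L(\hat\Sigma,\Sigma)=\mathrm{tr}(\hat\Sigma\Sigma^{-1}-I)^2,\qquad R(\hat\Sigma,P)=E\,L(\hat\Sigma,\Sigma).$$

An estimator is *admissible* if no other estimator has risk at most as large on all of $\mathcal P$ and smaller somewhere. We study the linear estimators

$$\hat\Sigma_{b,C}=\frac{S+C}{n+b},\qquad C\ge0\ \text{fixed},\quad n+b>0. \tag{1}$$

They include the positive multiples of $S$, and they have the form of the Bayes rules from which Haff's estimators are derived.

### 1.1 Synopsis

A direct calculation gives

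$$R(\hat\Sigma_{b,0},P)=\frac{n(\kappa-p)+b^2p}{(n+b)^2}, \tag{2}$$

which is least at $b=\kappa/p-1$. For normal laws this is $b=p+1$. Comparing multiples with each other therefore excludes only $b<p-1$. We show that, against all estimators, the threshold is $2p-2$. At or above it, $\hat\Sigma_{b,0}$ is admissible for every $n$. Below it, $\hat\Sigma_{b,0}$ is inadmissible for all large $n$. This is a nonparametric matrix counterpart of Karlin's [9] study of multiples of a sufficient statistic.

The domination is an exact risk inequality, and the required sample size does not depend on $P$. We do not compute that sample size, and the dominating estimator is not proposed for practical use. We do not treat an unknown mean, or the boundary case $b=2p-2$, $C\neq0$.

### 1.2 A Determinant Identity and Its Application

The Stein–Haff identity is not available in $\mathcal P$. For admissibility we use instead the identity

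$$E\big[\mathrm{adj}\,\Gamma\;(E\Gamma)\;\mathrm{adj}\,\Gamma\big]=E\big[\det\Gamma\;\mathrm{adj}\,\Gamma\big], \tag{3}$$

valid for $\Gamma=\sum g_ix_ix_i^\top$ with independent weights $g_i$. It shows that Dirichlet priors weighted by $(\det\Sigma)^2$ have exactly linear Bayes rules. The number $2p-2$ is the degree of the product of the two adjugates.

The reduction to multinomial models follows [16], and the passage to a limit of priors is in the spirit of [1]. The proof of (3) rests on the fact that minors are affine in each rank-one summand, which is also exploited in [4] and [15].

For inadmissibility, call $P\in\mathcal P$ *standardized* if $\Sigma=I$. For such $P$ and a symmetric matrix statistic $T$, put

$$\Lambda_n(T)=E\,\mathrm{tr}\big[\{S-(n+b)I\}T\big].$$

If $T\ge0$ is square integrable, then $\mathrm{tr}(CT)\ge0$, and so

$$(n+b)^2\Big\{R\Big(\frac{S+C-T}{n+b},P\Big)-R(\hat\Sigma_{b,C},P)\Big\}\le-2\Lambda_n(T)+E\|T\|^2. \tag{4}$$

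The leading part of $\Lambda_n$ is a divergence on the family of quadratic exponential tilts of $P$. We make it positive by constructing a flow on that family. The use of a flow is suggested by Brown's link between admissibility and recurrence [2] and by Lyons' criterion for transience [14]. The successive choice of sample points in the construction resembles adaptive volume sampling [5].

## 2. Main Results

Let $\mathcal P_0$ be the class of symmetric finite normal mixtures

$$P_{\theta,\sigma}=\sum_{i=1}^k\frac{\theta_i}{2}\big\{N(x_i,\sigma^2I)+N(-x_i,\sigma^2I)\big\},\qquad\sigma>0. \tag{5}$$

**Theorem 2.1.** *Let $n,p\ge1$. Suppose that $b>2p-2$ and $C\ge0$, or that $b=2p-2$ and $C=0$.*

i) *If $R(\hat\Sigma,P)\le R(\hat\Sigma_{b,C},P)$ for all $P\in\mathcal P_0$, then $\hat\Sigma=\hat\Sigma_{b,C}$ Lebesgue almost everywhere.*

ii) *If the same inequality holds for all symmetric finitely supported $P\in\mathcal P$, then $\hat\Sigma=\hat\Sigma_{b,C}$ everywhere.*

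*In particular, $\hat\Sigma_{b,C}$ is admissible.*

**Theorem 2.2.** *Let $p\ge1$ and $b<2p-2$. There are $n_0$ and $c>0$, depending only on $p$ and $b$, with the following property. For each $n\ge n_0$ there is a statistic $T$, with $0\le T\le S/n$, such that for all $C\ge0$ and all $P\in\mathcal P$,*

$$R\Big(\frac{S+C-T}{n+b},P\Big)\le R(\hat\Sigma_{b,C},P)-\frac{c\,\kappa(P)}{(n+b)^2}.$$

The statistic $T$ is given in (17). The two theorems and (2) give the following corollary at once.

**Corollary 2.3.** *Let $P_*\in\mathcal P$. The multiple of $S$ that is best at $P_*$ is admissible for every $n$ if $\kappa(P_*)\ge p(2p-1)$, and inadmissible for all large $n$ otherwise. In particular:*

i) *for $p\le3$, $S/(n+p+1)$ is admissible for every $n$;*

ii) *for $p\ge4$ and $n\ge n_0(p)$, one estimator has smaller risk than $S/(n+p+1)$ at every $P\in\mathcal P$.*

The corollary remains true if admissibility is taken over the laws in $\mathcal P$ with mean zero, over the symmetric ones, or over any subclass of absolutely continuous laws containing $\mathcal P_0$.

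For $p=2,3$, every estimator that beats $S/(n+p+1)$ at some normal law, including Haff's, is therefore strictly worse at some mixture (5). For the multivariate $t$ law with $\nu>4$ degrees of freedom, $\kappa=p(p+2)(\nu-2)/(\nu-4)$. Its best multiple has a distribution-free improvement for large $n$ exactly when $p(\nu-6)>3\nu-8$.

**Remark 2.4.** Some restriction on $n$ is needed in Theorem 2.2, because for $n=1$ the estimator $\hat\Sigma_{b,0}$ is admissible whenever $b>p-1$. To see this, let $P$ put mass $1/(1+b)$ on each vector of a basis and the remaining mass at $0$. The risk (2) does not depend on the basis. Shrinking basis vectors to zero shows that an estimator which is at least as good must have the form $f(y)yy^\top$. Its loss at a basis vector $y$ is then $\{(1+b)f(y)-1\}^2+p-1$, which forces $f(y)=1/(1+b)$.

The proof of Theorem 2.1 needs two lemmas. In both, $x_1,\dots,x_k$ span $\mathbb R^p$; zero and repeated vectors are allowed. For $\theta$ in the open simplex, put $\Sigma_\theta=\sum\theta_ix_ix_i^\top$.

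**Lemma 2.5.**

i) *Identity (3) holds if the $g_i$ are independent with positive means and finite variances.*

ii) *Let $\theta$ be Dirichlet$(\nu_1,\dots,\nu_k)$, and put*

$$\nu_+=\sum\nu_i,\qquad B_\nu=\frac{\sum\nu_ix_ix_i^\top}{\nu_++2p-2},\qquad Q_\nu(B)=E\,\mathrm{tr}(B\,\mathrm{adj}\,\Sigma_\theta)^2 .$$

*Then $E[(\det\Sigma_\theta)^2L(B,\Sigma_\theta)]-Q_\nu(B-B_\nu)$ does not depend on the symmetric matrix $B$.*

**Proof.** (i) Put $z_i=g_i-Eg_i$ and $\Gamma(t)=tE\Gamma+\sum z_ix_ix_i^\top$. Write

$$d(t)=\det\Gamma(t)=\sum_{j=0}^pt^{p-j}d_j,\qquad A(t)=\mathrm{adj}\,\Gamma(t)=\sum_{j=0}^{p-1}t^{p-1-j}A_j ,$$

where $d_j$ and $A_j$ are homogeneous of degree $j$ in $z$. Every minor of $\Gamma(t)$ is affine in each $z_i$, and distinct squarefree monomials in the $z_i$ are orthogonal. Hence $E[d_iA_j]=0$ for $i\ne j$.

Differentiating $A=d\,\Gamma^{-1}$ in $t$ gives the polynomial identity $A(E\Gamma)A=d'A-dA'$. At $t=1$ its expectation is

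$$\sum_{j=0}^{p-1}\{(p-j)-(p-1-j)\}E[d_jA_j]=E[d(1)A(1)].$$

(ii) Take $g_i$ gamma with shape $\nu_i$ and unit scale. Then $\Gamma=g_+\Sigma_\theta$, where $g_+=\sum g_i$ is independent of $\theta$, and $Eg_+^{2p-1}/Eg_+^{2p-2}=\nu_++2p-2$. So (3) becomes

$$E[\mathrm{adj}\,\Sigma_\theta\;B_\nu\;\mathrm{adj}\,\Sigma_\theta]=E[\det\Sigma_\theta\;\mathrm{adj}\,\Sigma_\theta].$$

Expanding the two squares gives the assertion. □

Now suppose that $n$ independent labels $\iota=(i_1,\dots,i_n)$ are drawn with probabilities $\theta$, and put

$$B_0(\iota)=\frac{\sum_{a=1}^nx_{i_a}x_{i_a}^\top+C}{n+b}.$$

**Lemma 2.6.** *Suppose that there are $\alpha_i\ge0$ with $\sum\alpha_i=b-2p+2$ and $\sum\alpha_ix_ix_i^\top=C$. If a rule $B(\iota)$ satisfies $E_\theta L(B,\Sigma_\theta)\le E_\theta L(B_0,\Sigma_\theta)$ for all $\theta$, then $B=B_0$.*

**Proof.** Let $0<\varepsilon<1$. Multiply the risk difference by $(\det\Sigma_\theta)^2$ and integrate against the Dirichlet law with parameters $\alpha_i+\varepsilon$. By Lemma 2.5 the result is a combination, with positive coefficients, of the numbers

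$$Q_\nu\big(B(\iota)-B_\nu\big)-Q_\nu\big(B_0(\iota)-B_\nu\big). \tag{6}$$

Here $\nu_i=n_i+\alpha_i+\varepsilon$, and $n_i$ is the frequency of $i$ in $\iota$. Note that $B_\nu=B_0(\iota)+O(\varepsilon)$.

We claim that, for symmetric $X$ and with positive constants independent of $\varepsilon$,

$$c_1\|X\|^2\le\frac{Q_\nu(X)}{E(\det\Sigma_\theta)^2}\le\frac{c_2}{\varepsilon}\|X\|^2. \tag{7}$$

The lower bound holds because $\Sigma_\theta$ is bounded. For the upper bound, use $Q_\nu(X)\le\|X\|^2E(\mathrm{tr}\,\mathrm{adj}\,\Sigma_\theta)^2$. For a set $U$ of indices, let $w_U$ be the Gram determinant of $(x_i)_{i\in U}$ and let $\theta_U=\prod_{i\in U}\theta_i$. By the Cauchy–Binet formula,

$$\mathrm{tr}\,\mathrm{adj}\,\Sigma_\theta=\sum_{\#U=p-1}w_U\theta_U,\qquad\det\Sigma_\theta=\sum_{\#U=p}w_U\theta_U .$$

Each $U$ of size $p-1$ with $w_U>0$ extends to a basis by some index $i$, and

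$$\frac{E[\theta_U^2\theta_i^2]}{E[\theta_U^2]}=\frac{\nu_i(\nu_i+1)}{(\nu_++2p-2)(\nu_++2p-1)}\ge c_3\varepsilon .$$

This proves (7).

If $B(\iota)\ne B_0(\iota)$, divide (6) by $E(\det\Sigma_\theta)^2$. By (7) its first term stays bounded away from zero as $\varepsilon\to0$, while its second is $O(\varepsilon)$. If $B(\iota)=B_0(\iota)$, then (6) is zero. There are finitely many $\iota$, so $B\neq B_0$ would make the integrated risk difference positive for small $\varepsilon$. □

**Proof of Theorem 2.1.** Fix any $x_1,\dots,x_n$. Append further vectors so that the list spans $\mathbb R^p$ and the hypothesis of Lemma 2.6 holds. If $\alpha=b-2p+2>0$, it suffices to include the columns of $(pC/\alpha)^{1/2}$ with weights $\alpha/p$. If $\alpha=0$, take all weights zero.

Under (5) we can write $y_a=\pm x_{i_a}+\sigma\xi_a$, with independent fair signs and standard normal $\xi_a$. The conditional law of the sample given $\iota$ does not depend on $\theta$. Put $\Delta=\hat\Sigma-\hat\Sigma_{b,C}$ and $\langle X,Y\rangle_\Sigma=\mathrm{tr}(X\Sigma^{-1}Y\Sigma^{-1})$. With $\Sigma=\Sigma_\theta+\sigma^2I$, the hypothesis of (i) says that $\Delta$ is square integrable and

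$$E\langle\Delta,\Delta\rangle_\Sigma+2E\langle\Delta,\hat\Sigma_{b,C}-\Sigma\rangle_\Sigma\le0. \tag{8}$$

By the Cauchy–Schwarz inequality, each $E[\|\Delta\|^2\mid\iota]$ stays bounded as $\sigma\to0$. Choose a sequence $\sigma\to0$ along which $E[\Delta\mid\iota]\to\Delta_*(\iota)$ for every $\iota$. Given $\iota$, we have $\hat\Sigma_{b,C}\to B_0(\iota)$ in $L^2$. So the second term of (8) tends to $2E_\theta\langle\Delta_*,B_0-\Sigma_\theta\rangle_{\Sigma_\theta}$.

Jensen's inequality, applied to the first term, shows that $B_0+\Delta_*$ is at least as good as $B_0$ for every $\theta$. By Lemma 2.6, $\Delta_*=0$. Then (8) gives $E[\|\Delta\|^2\mid\iota]\to0$. Taking $\iota=(1,\dots,n)$ and all signs positive, we get

$$E\min\{1,\|\Delta(x_1+\sigma\xi_1,\dots,x_n+\sigma\xi_n)\|^2\}\to0$$

along the sequence. Hence $\Delta=0$ at every Lebesgue point of $\min\{1,\|\Delta\|^2\}$, which proves (i). The same argument with $\sigma=0$ throughout gives $\Delta(x_1,\dots,x_n)=0$, which proves (ii). □

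We turn to Theorem 2.2. From now on $\eta=2p-2-b>0$. Let $\mathcal M$ be the cone of finite positive measures on $\mathbb R^p$ with finite second moments. For $m\in\mathcal M$ put $Z(m)=m(\mathbb R^p)$ and $M(m)=\int yy^\top m(dy)$. When $M(m)>0$, put

$$\Sigma(m)=M(m)/Z(m),\qquad W(m)=\{\det\Sigma(m)\}^2Z(m)^\eta .$$

For $A\ge0$ let $m[A](dy)=e^{-y^\top Ay}m(dy)$. Two applications of Jensen's inequality give

$$\mathrm{tr}\{A\Sigma(m[A])\}\le\log\frac{Z(m)}{Z(m[A])}\le\mathrm{tr}\{A\Sigma(m)\}. \tag{9}$$

For $\ell\ne0$ define

$$q(m,\ell,x)=\frac{(\ell^\top x)^2}{\ell^\top\Sigma(m)\ell\;\,x^\top\Sigma(m)^{-1}x},\qquad r(m,\ell,x)=\frac{\ell^\top\Sigma(m)\ell\;(\ell^\top x)^2q(m,\ell,x)}{\int(\ell^\top y)^2q(m,\ell,y)\,m(dy)},$$

with $q=0$ at $x=0$. Then $0\le q\le1$. Since $\int y^\top M(m)^{-1}y\,m(dy)=p$, the Cauchy–Schwarz inequality shows that the denominator of $r$ is at least $\ell^\top M(m)\ell/p$. Therefore

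$$\int r(m,\ell,x)\,m(dx)=\ell^\top\Sigma(m)\ell,\qquad r(m,\ell,x)\le\frac{p\,(\ell^\top x)^2q(m,\ell,x)}{Z(m)}. \tag{10}$$

For vectors $x_1,x_2,\dots$, let $D_i$ be the determinant formed by the first $i$ coordinates of $x_1,\dots,x_i$, with $D_0=1$. If $D_{i-1}\ne0$, define $\ell_i=\ell_i(x_1,\dots,x_{i-1})$ by requiring $\ell_i^\top x_i=D_i/D_{i-1}$ for all $x_i$. Then $\ell_i$ is orthogonal to $x_1,\dots,x_{i-1}$. It lies in $e_i+\mathrm{span}(e_1,\dots,e_{i-1})$, where $e_1,\dots,e_p$ is the standard basis. The definition and Hadamard's inequality give

$$\prod_{i\le j}(\ell_i^\top x_i)^2=D_j^2\le\prod_{i\le j}\|x_i\|^2,\qquad D_{j-1}^2\|\ell_j\|^2\le\prod_{i<j}\|x_i\|^2. \tag{11}$$

Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\lambda,\mu\ge1$ be constants, to be chosen in Lemma 2.8. Put $\varphi_1(u)=\varphi(u-\lambda)$, and $\varphi_i=\varphi$ for $i\ge2$.

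Let $M(m)>0$, $1\le j\le p$ and $s\in(0,\infty)^j$, and let $x=(x_1,\dots,x_{j-1})$ satisfy $D_1\cdots D_{j-1}\ne0$. Starting from $m_j=m$, define

$$m_{i-1}=m_i[s_i\ell_i\ell_i^\top],\qquad u_i=\log\frac{Z(m_i)}{Z(m_{i-1})}\qquad(i=j,\dots,1),$$

$$v=\log\frac{\det M(m)}{\det M(m_0)}-\mu,\qquad\Pi_j=W(m_0)\prod_{i<j}|\varphi_i'(u_i)|\,r(m_i,\ell_i,x_i).$$

Finally, put

$$F_j(m;x)=\int_{(0,\infty)^j}\Pi_j\,\varphi_j(u_j)\,\varphi(v)\,ds,\qquad J_j(m)=\int\ell_j\ell_j^\top F_j(m;x)\,m^{j-1}(dx),$$

$$J=\sum_{j=1}^pJ_j,\qquad G(m)=\frac{\Sigma(m)J(m)\Sigma(m)}{W(m)}. \tag{12}$$

All integrals in $x$ are over the set where the relevant $D_i$ are nonzero, and there is no such integral when $j=1$. If $M(m)$ is singular, put $G(m)=0$.

The field $J$ describes a flow that starts at each measure with intensity $W$ and passes through $p$ rank-one tilts. These multiply $Z$ by about $e^\lambda$ without letting $\det\Sigma$ collapse. Because $\eta>0$, the mass arriving at a measure is small compared with the mass starting there. Lemma 2.8 makes this precise.

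We need derivatives with respect to $m$. Let

$$\mathcal N=\{m\in\mathcal M:\ \tfrac12<Z(m)<2,\ \tfrac12I<M(m)<2I\}.$$

A function $F$ on a convex subset of $\mathcal M$ is *regular with bound $K$* if it has measurable kernels $F^{(0)}=F$, $F^{(1)}=F'$, $F^{(2)}$, $F^{(3)}$ such that

$$\|F^{(k)}(m;z_1,\dots,z_k)\|\le K\prod_{i\le k}(1+\|z_i\|^2),$$

and such that, along every segment $m+t\nu$ in its domain,

$$\frac d{dt}F^{(k)}(m+t\nu;\,\cdot\,)=\int F^{(k+1)}(m+t\nu;\,\cdot\,,z)\,\nu(dz)\qquad(k\le2).$$

The next lemma is proved in the Appendix.

**Lemma 2.7.** *With constants depending only on $p,b,\lambda,\mu$, the following hold.*

i) *The function $F_j(\cdot\,;x)$ is regular on $\mathcal N$ with bound $KD_{j-1}^2$, and $J_j$ and $G$ are regular on $\mathcal N$.*

ii) *$G(cm)=G(m)$ for $c>0$. If $B$ is lower triangular with positive diagonal, the map $y\mapsto By$ transforms $G$ into $BGB^\top$.*

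iii) *$0\le G(m)\le K\Sigma(m)$ whenever $M(m)>0$.*

**Lemma 2.8.** *Given $\varepsilon>0$, one can choose $\lambda$ and $\mu$, depending only on $p,b,\varepsilon$, so that every standardized $P$ satisfies*

$$\Lambda(P):=\int\mathrm{tr}\big[(yy^\top-I)G'(P;y)\big]P(dy)-b\,\mathrm{tr}\,G(P)\ \ge\ \tfrac12-\varepsilon\kappa .$$

**Proof.** *Step 1: reduction to a divergence.* At $m=P$ we have $W=1$ and $G=J$. Moreover,

$$\Sigma'(P;y)=yy^\top-I,\qquad W'(P;y)=2(\|y\|^2-p)+\eta=2\|y\|^2-2-b .$$

The product rule gives $y^\top G'(P;y)y=y^\top J'(P;y)y+b\,y^\top J(P)y$. Also $\int G'(P;y)P(dy)=0$, because $G(cP)=G(P)$. Hence

$$\Lambda(P)=\sum_{j=1}^p\int y^\top J_j'(P;y)\,y\;P(dy). \tag{13}$$

*Step 2: the sum telescopes.* Differentiating a factor $m(dx_i)$ in $J_j$ sets $x_i=y$. Such a term contributes nothing to (13), since then $\ell_j^\top y=0$. The $j$th summand is therefore

$$\int\Big\{\int F_j'(P;x;y)(\ell_j^\top y)^2P(dy)\Big\}P^{j-1}(dx).$$

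Put $P_t=P[t\ell_j\ell_j^\top]$. By regularity and the finiteness of fourth moments, the expression in braces equals $-\frac d{dt}F_j(P_t;x)$ at $t=0+$.

Replacing $P$ by $P_t$ and $s_j$ by $s_j-t$ leaves $m_0,\dots,m_{j-1}$ unchanged. After this substitution, $t$ occurs only in the lower limit $s_j>t$, in the term $\log Z(P_t)$ of $u_j$, and in the term $\log\det M(P_t)$ of $v$. At $t=0+$,

$$-\frac d{dt}\log Z(P_t)=\|\ell_j\|^2,\qquad-\frac d{dt}\log\det M(P_t)=\int(\ell_j^\top y)^2\|y\|^2P(dy)\le\kappa\|\ell_j\|^2 .$$

The integrand is continuous and has bounded support in $s$ (see the Appendix), so Leibniz's rule applies. It shows that the $j$th summand of (13) is $a_{j-1}-a_j-f_j$, where $a_0=1$ and

$$a_j=\iint\|\ell_j\|^2\,\Pi_j\,|\varphi_j'(u_j)|\,\varphi(v)\,ds\,dP^{j-1},$$

$$0\le f_j\le\kappa\iint\|\ell_j\|^2\,\Pi_j\,\varphi_j(u_j)\,|\varphi'(v)|\,ds\,dP^{j-1}.$$

To identify the boundary term, use the first part of (10) to write

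$$a_j=\iint W(m_0)\,\varphi(v)\prod_{i\le j}|\varphi_i'(u_i)|\,r(m_i,\ell_i,x_i)\,ds\,dP^j. \tag{14}$$

At $s_j=0$ we have $m_{j-1}=P$ and $\varphi_j(u_j)=1$. So the boundary term is (14) with $j-1$ in place of $j$. For $j=1$ it is $W(P)\varphi(-\mu)=1$. Consequently

$$\Lambda(P)=1-a_p-\sum_{j=1}^pf_j .$$

*Step 3: bounds on the supports.* In the rest of this proof, $K$ depends only on $p$ and $b$. Put $\lambda_1=\lambda+2p$. Wherever the integrands above are nonzero, $u_1\le\lambda+2$ and $u_i\le2$ for $i\ge2$. Thus $Z(m_0)\ge e^{-\lambda_1}$, and $Z(m_i)\ge e^{-2p}$ for $i\ge1$. Since $M(m_i)\le I$, it follows that

$$\Sigma(m_0)\le e^{\lambda_1}I,\qquad\Sigma(m_i)\le e^{2p}I\quad(i\ge1).$$

The left inequality in (9), with $A=\sum s_i\ell_i\ell_i^\top$, gives $\ell_i^\top\Sigma(m_0)\ell_i\le\lambda_1/s_i$.

Form a matrix $B$ whose $i$th column is either $\ell_i$ or $e_i$ for $i\le j$, and $e_i$ for $i>j$. Every such matrix has determinant one. Hadamard's inequality for $B^\top\Sigma(m_0)B$ yields

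$$\det\Sigma(m_0)\le e^{(p-j)\lambda_1}\prod_{i\le j}\omega(s_i),\qquad\omega(s)=\min\{e^{\lambda_1},\lambda_1/s\}. \tag{15}$$

*Step 4: the term $a_p$.* On the support of (14) with $j=p$, we also have $u_1\ge\lambda+1$ and $u_i\ge1$. Hence $Z(m_0)\le e^{-\lambda}$, and the right inequality in (9) gives $\ell_i^\top\Sigma(m_i)\ell_i\ge1/s_i$. It follows that

$$q_i:=q(m_i,\ell_i,x_i)\le e^{2p}s_i(\ell_i^\top x_i)^2/\|x_i\|^2 .$$

By (11), $\prod q_i\le K\prod s_i$. Since also $\prod q_i\le1$, we get $\prod q_i\le K\prod s_i^{1-\beta}$, where $\beta=\min\{1/2,\eta/(2p)\}$. Now (10), (11), (15) and $\int D_p^2\,dP^p\le p^p$ give

$$a_p\le Ke^{-\eta\lambda}\Big(\int_0^\infty s^{1-\beta}\omega(s)^2ds\Big)^p\le Ke^{-\eta\lambda}\big(\lambda_1^2e^{\beta\lambda_1}\big)^p\le K\lambda_1^{2p}e^{-\eta\lambda/2}.$$

The integral was estimated by splitting it at $s=\lambda_1e^{-\lambda_1}$. Fix $\lambda$ so large that $a_p\le1/2$.

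*Step 5: the terms $f_j$.* If $\varphi'(v)\ne0$, then $\det M(m_0)\le e^{-\mu}$. So on the support of the integrand, $\det\Sigma(m_0)\le e^{p\lambda_1-\mu}$ and

$$W(m_0)\le e^{(p\lambda_1-\mu)/2}\{\det\Sigma(m_0)\}^{3/2}.$$

By (10) and (11), $\|\ell_j\|^2\Pi_j\le KW(m_0)\prod_{i<j}\|x_i\|^2$. Since $\omega^{3/2}$ is integrable, (15) gives $f_j\le K_\lambda e^{-\mu/2}\kappa$, where $K_\lambda$ does not depend on $\mu$ or $P$. Choose $\mu$ so that $\sum f_j\le\varepsilon\kappa$. □

The next two lemmas pass from $P$ to the sample, uniformly over $\mathcal P$. Let $P$ be standardized, let $\hat P=n^{-1}\sum\delta_{y_i}$, and put

$$\kappa_\rho=E\big[\|y_1\|^4;\ \|y_1\|^2>\rho\big],\qquad\Omega=\{\|\bar S-I\|\le1/4\}.$$

On $\Omega^c$ we have $1+\|\bar S\|^2\le K\|\bar S-I\|^2$, with $K$ depending only on $p$. Since $E\|\bar S-I\|^2\le\kappa/n$,

$$E\big[1+\|\bar S\|^2;\ \Omega^c\big]\le K\kappa/n. \tag{16}$$

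**Lemma 2.9.** *There is $K_1=K_1(p,b,\lambda,\mu)$ such that, for all standardized $P$, all $n\ge2$ and all $\rho\ge1$,*

$$\big|\Lambda_n(G(\hat P))-\Lambda(P)\big|\le K_1\kappa_\rho+K_1\rho^4\kappa/n .$$

**Proof.** Choose a smooth function $\psi(Z,M)$ with values in $[0,1]$ and compact support in the region defining $\mathcal N$. Let it equal one near the set $\{Z=1,\ \|M-I\|\le1/4\}$. Then $\tilde G=\psi G$, extended by zero, is regular on all of $\mathcal M$ and agrees with $G$ near $P$.

Put $m^-=n^{-1}\sum_{i\ge2}\delta_{y_i}$. By symmetry, and because $y_1$ is independent of $m^-$,

$$E\,\mathrm{tr}[(S-nI)\tilde G(\hat P)]=nE\,\mathrm{tr}\big[(y_1y_1^\top-I)\{\tilde G(\hat P)-\tilde G(m^-)\}\big]=\int\mathrm{tr}[(yy^\top-I)g_n(y)]P(dy),$$

where $g_n(y)=\int_0^1E\,\tilde G'(m^-+t\delta_y/n;y)\,dt$. Regularity and Lemma A.1, applied to $\tilde G'(\cdot\,;y)$, give

$$\|g_n(y)-G'(P;y)\|\le K(1+\|y\|^2)\min\{1,(\|y\|^2+\kappa)/n\}.$$

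Lemma A.1 also gives $\|E\tilde G(\hat P)-G(P)\|\le K\kappa/n$. Splitting the integral at $\|y\|^2=\rho$, we obtain

$$|\Lambda_n(\tilde G(\hat P))-\Lambda(P)|\le K\kappa_\rho+K\rho^3\kappa/n .$$

The difference $G(\hat P)-\tilde G(\hat P)$ vanishes on $\Omega$ and lies between $0$ and $K\bar S$. So its contribution to $\Lambda_n$ is at most $KnE[\|\bar S-I\|^2;\Omega^c]$ in absolute value.

Write $\bar S-I=U+V$, where $U$ and $V$ are the centered averages of $y_iy_i^\top1\{\|y_i\|^2\le\rho\}$ and $y_iy_i^\top1\{\|y_i\|^2>\rho\}$. Considering which of $\|U\|$ and $\|V\|$ is larger gives

$$\|\bar S-I\|^21_{\Omega^c}\le4\|V\|^2+256\|U\|^4 .$$

Finally, $E\|V\|^2\le\kappa_\rho/n$ and $E\|U\|^4\le K\rho^4/n^2$. □

The error $\kappa_\rho$ is not uniformly small compared with $\kappa$. We offset it by shrinking observations of high leverage. For $0<\epsilon<1$, put

$$h_i=y_i^\top S^+y_i,\qquad\chi(z)=\min\{1,\epsilon\log^+(\epsilon z)\},\qquad H=\frac1n\sum_{i=1}^n\chi(nh_i)\,y_iy_i^\top ,$$

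where $S^+$ is the Moore–Penrose inverse. Let $\rho=2e^{1/\epsilon}/\epsilon$. Then $\chi=0$ on $[0,1/\epsilon]$ and $\chi=1$ on $[\rho/2,\infty)$.

**Lemma 2.10.** *There is $K_2=K_2(p,b)$ such that, for all standardized $P$, all $n\ge2$ and all $0<\epsilon<1$,*

$$\Lambda_n(H)\ge\kappa_\rho-K_2\epsilon\kappa-K_2\rho\kappa/n .$$

**Proof.** For $i\ge2$, let $h_i^-$ be the leverage computed from $S^-=S-y_1y_1^\top$. The formula $h_i=\sup_w(2w^\top y_i-w^\top Sw)$ shows that $h_i\le h_i^-$ and $y_iy_i^\top\le h_iS$. Leverages sum to the rank, so $\sum_{i\ge2}(h_i^--h_i)\le h_1$. For $y_i\ne0$,

$$0\le\chi(nh_i^-)-\chi(nh_i)\le\epsilon\,(h_i^--h_i)/h_i .$$

Put $H^-=n^{-1}\sum_{i\ge2}\chi(nh_i^-)y_iy_i^\top$ and $\chi_1=\chi(nh_1)$. The preceding facts give

$$n(H-H^-)=\chi_1y_1y_1^\top-X,\qquad0\le X\le\epsilon h_1S .$$

Since $H^-$ is independent of $y_1$, the symmetry argument of Lemma 2.9 yields

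$$\Lambda_n(H)\ge E[\chi_1\|y_1\|^4]-|1+b|\,E[\chi_1\|y_1\|^2]-\epsilon E[h_1y_1^\top Sy_1].$$

On $\Omega$ we have $\frac34I\le\bar S\le\frac54I$, and hence $\frac45\|y_1\|^2\le nh_1\le\frac43\|y_1\|^2$. On $\Omega^c$ we use $h_1\le1$, symmetry and (16). This gives

$$E[h_1y_1^\top Sy_1]\le\tfrac53\kappa+nE[\|\bar S\|^2;\Omega^c]\le K\kappa,$$

$$E[\chi_1\|y_1\|^2]\le\tfrac43\epsilon\kappa+E[\mathrm{tr}\,\bar S;\Omega^c]\le\tfrac43\epsilon\kappa+K\kappa/n .$$

If $\|y_1\|^2>\rho$ and $\chi_1<1$, then $\Omega^c$ occurs and $\|y_1\|^2\le nh_1\|\bar S\|\le\rho\|\bar S\|$. Therefore

$$E[\chi_1\|y_1\|^4]\ge\kappa_\rho-\rho\,E[\|\bar S\|\,\mathrm{tr}\,\bar S;\Omega^c]\ge\kappa_\rho-K\rho\kappa/n .$$

The three bounds prove the lemma. □

**Proof of Theorem 2.2.** Put $\tau=1/(4p^2)$. Choose $\lambda$ and $\mu$ by Lemma 2.8 with $\varepsilon=\tau/4$; this fixes $G$ and $K_1$. Next choose $\epsilon$ with $K_1K_2\epsilon\le\tau/4$; this fixes $H$ and $\rho$. Let

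$$T_0=G(\hat P)+\tau\bar S+K_1H .$$

By Lemma 2.7, $0\le T_0\le K_3\bar S$ for some $K_3=K_3(p,b)\ge1$. Define

$$T=tT_0,\qquad t=\frac{\tau}{4K_3^2}. \tag{17}$$

Then $0\le T\le\bar S$. The statistic $T$ is equivariant under lower triangular matrices with positive diagonal, and the loss is invariant. We may therefore assume that $P$ is standardized, replacing $C$ by another nonnegative definite matrix.

We have $\Lambda_n(\bar S)=\kappa-(1+b)p\ge\kappa-2p^2$. When this is combined with Lemmas 2.8, 2.9 and 2.10, the terms in $\kappa_\rho$ cancel, and

$$\Lambda_n(T_0)\ge\Big(\frac12-\frac{\tau\kappa}4\Big)+\Big(\tau\kappa-\frac12\Big)-\frac{\tau\kappa}4-\frac{K_1(\rho^4+K_2\rho)\kappa}{n}.$$

So $\Lambda_n(T_0)\ge\tau\kappa/4$ for all $n\ge n_0(p,b)$, where we also require $n_0+b>0$. Moreover, $E\|T_0\|^2\le K_3^2E\|\bar S\|^2\le K_3^2\kappa$. The right side of (4) is thus at most

$$-\frac{t\tau\kappa}2+t^2K_3^2\kappa=-\frac{t\tau}4\,\kappa .$$

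The theorem follows with $c=t\tau/4$. □

## Appendix

We use the following rules on convex subsets of $\mathcal N$. They follow from the chain rule, the product rule and dominated convergence.

(a) If $|f(y)|\le K(1+\|y\|^2)$, then $m\mapsto\int f\,dm$ is regular.

(b) Products of regular functions are regular. So are their compositions with smooth functions whose derivatives of orders $0$ to $3$ are bounded on the range.

(c) If $F(\cdot\,;x)$ is regular with bound $K(1+\|x\|^2)$, measurably in $x$, then $m\mapsto\int F(m;x)\,m(dx)$ is regular. Its first kernel is $F(m;z)+\int F'(m;x;z)\,m(dx)$.

(d) Integrating uniformly regular functions against a fixed finite measure preserves regularity.

In each case the new bound depends only on $p$, the given bounds and, in (d), the total mass.

**Proof of Lemma 2.7.** (i) Fix $x$ and $s$, and consider the integrand $\Pi_j\varphi_j(u_j)\varphi(v)$ for $m\in\mathcal N$. Where it is nonzero,

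$$Z(m_0)\ge\tfrac12e^{-\lambda-2p},\qquad\det M(m_0)\ge2^{-p}e^{-\mu-2},\qquad M(m_0)\le2I .$$

Hence there is $c>0$, independent of $x$ and $s$, such that the integrand vanishes unless $Z(m_0)\ge2c$ and $M(m_0)\ge2cI$. Where it is nonzero we then have $\Sigma(m_0)\ge cI$. Since $\|\ell_i\|\ge1$, (9) gives $s_i\le(\lambda+2p)/c$. So $s$ may be restricted to a fixed cube.

Now work on the convex, relatively open set

$$\{m\in\mathcal N:\ Z(m_0)>c,\ M(m_0)>cI\}.$$

Each $m_i$ equals $m[A_i]$ for a matrix $A_i\ge0$ not depending on $m$. By (a), $Z(m_i)$ and $M(m_i)$ are regular uniformly in $x$ and $s$. They satisfy $c<Z(m_i)<2$ and $cI<M(m_i)<2I$.

By (b), the functions $W(m_0)$, $u_i$, $v$ and $q(m_i,\ell_i,y)$ are uniformly regular. For $q$, uniformity holds because it depends on $\ell_i$ and $y$ only through their directions. With $\bar\ell=\ell_i/\|\ell_i\|$,

$$\frac{r(m_i,\ell_i,x_i)}{(\ell_i^\top x_i)^2}=\frac{\bar\ell^\top\Sigma(m_i)\bar\ell\;\,q(m_i,\ell_i,x_i)}{\int(\bar\ell^\top y)^2q(m_i,\ell_i,y)\,e^{-y^\top A_iy}\,m(dy)} .$$

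The denominator is regular by (c) and is at least $c/p$. So this ratio is uniformly regular too.

By (11), the integrand is regular on the open set with bound $KD_{j-1}^2$. It vanishes near every other point of $\mathcal N$, so the same holds on $\mathcal N$. Rule (d) gives the assertion for $F_j$. The second inequality in (11) and repeated use of (c) give it for $J_j$, and (b) gives it for $G$.

(ii) Under $m\mapsto cm$, the quantities $u_i$, $v$ and $r(m_i,\ell_i,x_i)\,m(dx_i)$ are unchanged, while $W$ and $J$ are multiplied by $c^\eta$.

Under $y\mapsto By$, the vector $\ell_i$ becomes $B_{ii}B^{-\top}\ell_i$. Replace $s_i$ by $s_i/B_{ii}^2$. Then $u_i$, $v$ and $r(m_i,\ell_i,x_i)\,ds_i$ are unchanged, $W$ is multiplied by $(\det B)^4$, and $\ell_j\ell_j^\top ds_j$ becomes $B^{-\top}\ell_j\ell_j^\top B^{-1}ds_j$. Substitution in (12) proves the claim.

(iii) Nonnegativity is clear from (12). By (ii), the upper bound reduces to the case $Z=1$, $M=I$, where it follows from (i). □

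The last lemma is a form of Lindeberg's replacement argument.

**Lemma A.1.** *Let $F$ have first and second kernels on $\mathcal M$, as in the definition of regularity, with bound $K_0$. For standardized $P$ and $k\in\{n-1,n\}$,*

$$\Big\|E\,F\Big(\frac1n\sum_{i\le k}\delta_{y_i}\Big)-F(P)\Big\|\le KK_0\,\kappa/n,$$

*where $K$ depends only on $p$.*

**Proof.** Starting from $(k/n)P$, replace the $k$ summands $P/n$ by $\delta_{y_i}/n$ one at a time. Each segment stays in $\mathcal M$. In the Taylor expansion for the $i$th replacement, the linear term has mean zero, because $y_i$ is independent of the current measure. The remainder is at most $K_0(2+p+\|y_i\|^2)^2/n^2$ in norm. The expected remainders sum to at most $KK_0\kappa/n$. Finally, $\|F((k/n)P)-F(P)\|\le K_0(1+p)/n$. □
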